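# Transformed Reward-Weighted Regression Has a Critical Discount of One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-Weighted Regression (RWR) is known to reach a global optimum when each action is weighted by the return that follows it. Implementations usually pass this return through an increasing function first, most often an exponential. We ask which functions preserve convergence. With random transitions, only affine ones do: every other transformation has a five-state MDP on which the value functions fail to converge from all positive initial policies but at most one. With deterministic transitions, exponential weights improve the policy monotonically and converge globally, at an explicit rate, on compact state and action spaces. Our main result is that *all* transformations are globally convergent on deterministic MDPs if and only if the discount factor is at most $1/2$. Above this value, RWR can be attracted to a policy that is nearly the worst possible, although the transformation leaves the optimal policies unchanged.

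## 1 Introduction

Many reinforcement learning methods improve a policy by imitating its better outcomes. Reward-Weighted Regression (Dayan and Hinton 1997; Peters and Schaal 2007) does so by weighted maximum likelihood. In sequential problems the weight is typically a nonlinear function $u(G)$ of the sampled return $G$ (Wierstra et al. 2008). For example, Peng et al. (2019, Eq. 2) exponentiate the discounted return.

Štrupl et al. (2022) proved global convergence for affine $u$. They excluded nonlinear transformations because of a bandit with random payoffs in which transforming changes the best arm. In that example RWR still converges, and its error comes entirely from noise in the environment. This raises two questions. Does transformed RWR always converge to *something*? And without noise, when no transformation can change the optimal policies, does RWR find one of them?

We obtain the following answers for exact updates with discount factor $\gamma$.

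| Transitions | Transformation | Behavior |
|---|---|---|
| random | any non-affine $u$, any $\gamma$ | can oscillate forever (Theorem 5.3) |
| deterministic | exponentials, powers and others, any $\gamma$ | globally convergent (Theorems 5.4, 5.6) |
| deterministic | every $u$, $\gamma\le 1/2$ | globally convergent (Theorem 5.7) |
| deterministic | one smooth $u$, every $\gamma>1/2$ | stable, nearly worst fixed points (Corollary 6.5) |

Section 2 fixes notation and Section 3 derives the update. Section 4 proves monotonic improvement for exponential weights. **Section 5 contains the convergence theorems, and Section 6 shows that the threshold $1/2$ is exact.** Sections 7 and 8 cover earlier work and open questions.

## 2 Background

An MDP has compact metric state and action spaces $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$, and a continuous reward $R$ with values in $[R_-,R_+]$, where $0<R_-<R_+$. The return $G=\sum_{t\ge0}\gamma^tR(s_t,a_t)$ lies in $I=[x_-,x_+]$, where $x_\pm=R_\pm/(1-\gamma)$. The functions $V^\pi,Q^\pi,V^*,Q^*$ always refer to the untransformed return, and $\|\cdot\|$ is the supremum norm.

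Policies are densities with respect to a finite measure of full support on $\mathcal A$, written $da$. Initial policies are assumed *positive*, meaning bounded away from zero. In finite MDPs the action set may depend on the state.

We consider random transitions only in finite MDPs. An MDP is *deterministic* if $s_{t+1}=f(s_t,a_t)$ for a continuous map $f$. In that case the gap $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$ is continuous, and telescoping shows that the regret of every trajectory is

$$D:=V^*(s_0)-G=\sum_{t\ge0}\gamma^t\Delta(s_t,a_t).\tag{1}$$

In particular $G\le Q^*(s_0,a_0)$, and

$$\int\Delta(s,a)\pi(a|s)\,da\;\le\; V^*(s)-V^\pi(s)\;\le\;\frac1{1-\gamma}\sup_{s'}\int\Delta(s',a)\pi(a|s')\,da.\tag{2}$$

Define the initial mass of nearly optimal actions by

$$\omega(\delta)=\inf_s\pi_0\big(\{a:\Delta(s,a)\le\delta\}\,\big|\,s\big).$$

For $\delta>0$, uniform continuity puts a ball of fixed radius inside each of these sets, so $\omega(\delta)>0$ by compactness. If $\mathcal A$ is finite, then also $\omega(0)>0$.

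## 3 Reward-Weighted Regression with Transformed Returns

**Definition 1.** A *transformation* is a strictly increasing, locally Lipschitz function $u:(0,\infty)\to(0,\infty)$.

Set

$$U^\pi(s,a)=\mathbb E_\pi[u(G)\mid s_0=s,a_0=a],\qquad W^\pi(s)=\mathbb E_\pi[u(G)\mid s_0=s].$$

RWR chooses $\pi_{n+1}$ to maximize the expectation of $u(G)\log\pi(a|s)$ over data generated by $\pi_n$. At each state this amounts to maximizing $\int\pi_nU^{\pi_n}\log\pi\,da$. By Gibbs' inequality the solution is

$$\pi_{n+1}(a|s)=(B_u\pi_n)(a|s):=\frac{U^{\pi_n}(s,a)\,\pi_n(a|s)}{W^{\pi_n}(s)}.\tag{3}$$

Like Štrupl et al. (2022), we apply the formula at every state. A subscript $n$ on $V,Q,U,W$ refers to $\pi_n$.

Factors that depend only on the state cancel in (3). Hence $u(x)=e^{\beta x}$ also describes on-policy advantage-weighted regression with unclipped Monte Carlo weights. Note that $u$ is applied inside the expectation. Weighting by $e^{\beta Q^\pi}$ would give natural policy gradient, a different algorithm.

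Iterating (3) gives

$$\frac{\pi_n(a|s)}{\pi_0(a|s)}=\prod_{j<n}\frac{U_j(s,a)}{W_j(s)}.\tag{4}$$

Since $\pi_n(\cdot|s)$ has mass one, it follows that

$$\sum_{j<n}\log W_j(s)\;\ge\;\log\omega(\delta)+\inf_{a:\,\Delta(s,a)\le\delta}\;\sum_{j<n}\log U_j(s,a).\tag{5}$$

At a state with two actions we write $p_s=\pi(1|s)$ and $\xi_s=\log\frac{p_s}{1-p_s}$. The update then reads

$$\xi_s\;\mapsto\;\xi_s+\log\frac{U^\pi(s,1)}{U^\pi(s,0)}.\tag{6}$$

In a deterministic MDP, (1) gives $W^\pi(s)\le u(V^*(s))$, with equality exactly when $V^\pi(s)=V^*(s)$. The transformed and untransformed problems therefore have the same optimal policies.

## 4 Monotonic Improvement Theorem

The known improvement proof uses the Bellman equation for the weights, which $U^\pi$ does not satisfy. For exponential weights, a certainty equivalent lies between consecutive value functions.

**Theorem 4.1.** *Let the MDP be deterministic and let $u(x)=e^{\beta x}$ with $\beta>0$. Then $C_n:=\beta^{-1}\log W_n$ satisfies*

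$$V_n\le C_n\le V_{n+1}.$$

*Proof.* The first inequality is Jensen's. For the second, let $s'=f(s,a)$. Concavity of $y\mapsto y^\gamma$ gives

$$U_n(s,a)=e^{\beta R(s,a)}\,\mathbb E_{\pi_n}\big[(e^{\beta G})^\gamma\mid s_0=s'\big]\le e^{\beta R(s,a)}W_n(s')^\gamma .$$

By (3),

$$0\le\beta^{-1}\mathrm{KL}\big(\pi_{n+1}(\cdot|s)\,\|\,\pi_n(\cdot|s)\big)\le\int\big[R(s,a)+\gamma C_n(f(s,a))\big]\pi_{n+1}(a|s)\,da-C_n(s).$$

So $C_n$ is at most its image under the Bellman operator of $\pi_{n+1}$. Iterating that monotone operator gives $C_n\le V_{n+1}$. ∎

## 5 Convergence Results

### 5.1 Random transitions

The argument has three steps.

1. Lemma 5.1 finds a gamble and a sure payoff that have equal weight now, but unequal weight when seen from one step earlier.
2. Lemma 5.2 uses this discrepancy to create any prescribed linear interaction between states.
3. Theorem 5.3 chooses an interaction that prevents convergence.

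Write $T_r(x)=r+\gamma x$.

**Lemma 5.1.** *If $u$ is not affine, there are $0<r<x<m<y$ with*

$$u(m)=\frac{u(x)+u(y)}2,\qquad m\ne\frac{x+y}2,\qquad \chi:=\frac{u(T_rx)+u(T_ry)}2-u(T_rm)\neq0 .$$

*Proof.* Since $u$ is locally absolutely continuous and strictly increasing, the points where it has a positive derivative are dense. Choose such a point $c$ so small that $u$ is not affine on $(c,\infty)$, and put $r=(1-\gamma)c$.

Let $M(x,y)=u^{-1}\big(\frac{u(x)+u(y)}2\big)$. A continuous midpoint-affine function is affine, so there are $c<x_0<y_0$ with $M(x_0,y_0)\ne(x_0+y_0)/2$. Define

$$x_j=T_r^jx_0,\qquad y_j=T_r^jy_0,\qquad t_j=\frac{M(x_j,y_j)-x_j}{y_j-x_j}.$$

We have $T_r^jx=c+\gamma^j(x-c)$, so a first-order expansion of $u$ at $c$ gives $t_j\to1/2$. As $t_0\ne1/2$, there is a first $j$ with $t_{j+1}\neq t_j$.

Take $x=x_j$, $y=y_j$ and $m=M(x,y)$. Then $t_j=t_0\ne1/2$ gives the second property. The inequality $t_{j+1}\ne t_j$ means $M(T_rx,T_ry)\ne T_rm$, which is the third. ∎

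**Lemma 5.2.** *Let $u$ be non-affine, $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. For small $\varepsilon>0$ there is an MDP with $d$ two-action states and three absorbing states on which (6) is $\xi\mapsto\xi+\varepsilon F^\varepsilon(p)$. As $\varepsilon\to0$,*

$$F^\varepsilon(p)\to b+Ap,\qquad V^\pi(i)\to m+\Big(\frac{x+y}2-m\Big)p_i\qquad\text{in }C^1([0,1]^d).$$

*Proof.* Take $r,x,m,y$ from Lemma 5.1. States $1,\dots,d$ pay $r$. For each $v\in\{x,m,y\}$, an absorbing state named $v$ pays $(1-\gamma)(v-r)/\gamma$ per step. Moving directly from $i$ to $v$ thus yields the return $v$.

In state $i$, action $a$ leads to state $j$ with probability $\varepsilon w^a_{ij}$ and to $y$ with probability $\varepsilon w^a_{i0}$. With the remaining probability, action $0$ leads to $m$, and action $1$ leads to $x$ or $y$ by a fair coin.

At $\varepsilon=0$ we have $U^\pi(i,a)=u(m)$ and

$$\partial_\varepsilon U^\pi(i,a)=w^a_{i0}\big(u(y)-u(m)\big)+\sum_{j=1}^dw^a_{ij}\big(u(T_rm)-u(m)+\chi p_j\big).$$

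Choose nonnegative weights with $w^1_{ij}-w^0_{ij}=u(m)A_{ij}/\chi$. Then choose $w^0_{i0},w^1_{i0}\ge0$ so that the difference between the two derivatives has constant term $u(m)b_i$. This gives both limits pointwise. Lemmas A.1 and A.2 give convergence in $C^1$. ∎

**Theorem 5.3.** *Fix $\gamma\in(0,1)$ and a transformation $u$.*

1. *If $u$ is affine, then $V_n\to V^*$ on every finite MDP.*
2. *Otherwise there is a five-state MDP on which neither $\pi_n$ nor $V_n$ converges, for all positive initial policies with at most one exception.*

*Proof.* If $u(x)=c_1x+c_0$, then $B_u$ is untransformed RWR for the positive reward $c_1R+(1-\gamma)c_0$. Part 1 is therefore the finite case of the main theorem of Štrupl et al. (2022).

For part 2, apply Lemma 5.2 with

$$b+Ap=\begin{pmatrix}1&2\\-2&1\end{pmatrix}\begin{pmatrix}p_1-\frac12\\p_2-\frac12\end{pmatrix}$$

and small $\varepsilon$. Suppose that the policies converge to $\bar p$. By (6), $F_i^\varepsilon(\bar p)>0$ forces $\bar p_i=1$, and $F_i^\varepsilon(\bar p)<0$ forces $\bar p_i=0$. Once each component of $F^\varepsilon$ is within $1/4$ of its limit, this gives

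$$\bar p_1=1\;\Rightarrow\;\bar p_2=0\;\Rightarrow\;\bar p_1=0\;\Rightarrow\;\bar p_2=1\;\Rightarrow\;\bar p_1=1 .$$

Hence $\bar p$ is an interior zero of $F^\varepsilon$. The symmetric part of the Jacobian $\nabla F^\varepsilon$ is close to the identity, so there is at most one such zero.

Let $\Lambda=\operatorname{diag}(\bar p_i(1-\bar p_i))$. The Jacobian of (6) at $\bar p$ is similar to $\mathrm{Id}+\varepsilon\Lambda^{1/2}\nabla F^\varepsilon(\bar p)\Lambda^{1/2}$, which strictly expands the Euclidean norm. An orbit can therefore converge to $\bar p$ only by landing on it. The map (6) is injective, because it differs from the identity by a contraction. So the orbit started at $\bar p$.

Finally, since $m\ne(x+y)/2$, Lemma 5.2 shows that $p\mapsto(V^\pi(1),V^\pi(2))$ is injective on $[0,1]^2$ for small $\varepsilon$. By compactness, convergence of $V_n$ would imply convergence of $\pi_n$. ∎

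### 5.2 Deterministic transitions and common transformations

**Theorem 5.4.** *Let the MDP be deterministic and let $u(x)=e^{\beta x}$. For all $n\ge1$ and all $\delta\ge0$ with $\omega(\delta)>0$,*

$$\|V^*-V_n\|\le\frac1{1-\gamma}\left(\delta+\frac{\beta^{-1}\log(1/\omega(\delta))+\gamma\|V^*-V_0\|}{n}\right).$$

*In particular, $V_n$ increases to $V^*$ uniformly.*

*Proof.* Let $E_n=\sum_{j=1}^n(V^*-V_j)$. Theorem 4.1 gives $\beta^{-1}\log W_j\le V_{j+1}$. Jensen's inequality gives

$$\beta^{-1}\log U_j(s,a)\ge Q_j(s,a)=V^*(s)-\Delta(s,a)-\gamma(V^*-V_j)(f(s,a)).$$

Substituting both into (5), we get

$$\|E_n\|\le\beta^{-1}\log(1/\omega(\delta))+n\delta+\gamma\|V^*-V_0\|+\gamma\|E_n\| .$$

By monotonicity $n(V^*-V_n)\le E_n$, and the bound follows. ∎

For finite $\mathcal A$ and uniform $\pi_0$, take $\delta=0$ and use $\omega(0)\ge1/|\mathcal A|$. The bound then has the same form as that of Agarwal et al. (2021) for natural policy gradient, although RWR uses no critic.

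A second argument covers a larger class and does not need monotonicity.

**Definition 2.** A $C^1$ transformation is *moderate* if $\zeta=u'/u$ is nonincreasing and $x\zeta(x)$ is nondecreasing.

These conditions force $\zeta>0$. Examples are $e^{\beta x}$, $e^{\beta x}-1$ and $(x+c)^\beta$ for $\beta>0$ and $c\ge0$. Products and positive powers of moderate transformations are moderate.

**Lemma 5.5.** *For a deterministic MDP and a moderate $u$ there is $\theta\in(0,1)$ such that, for all $\pi,s,a$ and $s'=f(s,a)$,*

$$\frac{U^\pi(s,a)}{u(Q^*(s,a))}\ge\left(\frac{W^\pi(s')}{u(V^*(s'))}\right)^{\theta}.$$

*Proof.* Let $r=R(s,a)$ and $\alpha=\gamma x_+/(R_-+\gamma x_+)\in[\gamma,1)$. Take $x\in I$. If $T_rx\ge x$, then $\zeta(T_rx)\le\zeta(x)$. Otherwise $\zeta(T_rx)\le x\zeta(x)/T_rx$. In both cases $\gamma\zeta(T_rx)\le\alpha\zeta(x)$.

Let $G'$ be the return from $s'$. Integrating the last inequality from $G'$ to $V^*(s')$ gives

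$$\frac{u(T_rG')}{u(Q^*(s,a))}\ge Z^\alpha,\qquad Z:=\frac{u(G')}{u(V^*(s'))}\in[z_0,1],\qquad z_0:=\frac{u(x_-)}{u(x_+)}.$$

Put $\theta=(1-z_0^\alpha)/(1-z_0)$. A concave function lies above its chords, so $Z^\alpha\ge1-\theta+\theta Z$. The weighted AM–GM inequality now gives $\mathbb EZ^\alpha\ge1-\theta+\theta\,\mathbb EZ\ge(\mathbb EZ)^\theta$. ∎

**Theorem 5.6.** *For a deterministic MDP and a moderate $u$, we have $\|V^*-V_n\|\to0$. If the MDP is finite and has a suboptimal action, then*

$$\|V^*-V_n\|=\Theta(\lambda^n),\qquad\lambda=\max_{\Delta(s,a)>0}\frac{u(Q^*(s,a))}{u(V^*(s))}.$$

*Proof.* Let $L_n(s)=\sum_{j<n}\log\big(u(V^*(s))/W_j(s)\big)\ge0$. By (5) and Lemma 5.5,

$$(1-\theta)\|L_n\|\le\log(1/\omega(\delta))+n\zeta(x_-)\delta .$$

Thus $\|L_n\|=o(n)$, and $\|L_n\|=O(1)$ in the finite case. Combining (4), Lemma 5.5 and $U_j\le u(Q^*)$ gives

$$\left|\log\frac{\pi_n(a|s)}{\pi_0(a|s)}-n\log\frac{u(Q^*(s,a))}{u(V^*(s))}\right|\le\|L_n\| .\tag{7}$$

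Integrate against $\pi_n(\cdot|s)$ and use $\mathrm{KL}\ge0$. This yields $n\zeta(x_+)\int\Delta\,\pi_n\,da\le\|L_n\|$, so (2) gives convergence. In the finite case, (7) and the two sides of (2) give the rate. ∎

### 5.3 Deterministic transitions and arbitrary transformations

**Theorem 5.7.** *If $\gamma\le1/2$, then $\|V^*-V_n\|\to0$ for every deterministic MDP and every transformation.*

*Proof.* Extend $u|_I$ to a positive, continuous, strictly increasing function on $\mathbb R$. All $o(1)$ terms below are uniform over states and actions. Define

$$d=\inf\Big\{\delta\ge0:\ \sup_s\pi_n\big(\{\Delta(s,\cdot)>\delta\}\,\big|\,s\big)\to0\Big\}.$$

By (2) it suffices to show that $d=0$. Suppose that $d>0$.

Let $D'$ be the regret from the second state of a trajectory, so that $G=V^*(s)-\Delta(s,a)-\gamma D'$. Since $\sum_{t\ge1}\gamma^t\le1$, truncating (1) and taking a union bound shows that for every $\varepsilon>0$,

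$$\mathbb P_{\pi_j}(\gamma D'>d+\varepsilon\mid s,a)=o(1)\qquad(j\to\infty).\tag{8}$$

*Step 1: from every state, the regret is often at most $3d/2$.* If $\Delta(s,a)\le d/8$, then (8) gives $U_j(s,a)\ge(1-o(1))\,u(V^*(s)-5d/4)$. By (5) and the AM–GM inequality,

$$\frac1n\sum_{j<n}W_j(s)\ge u(V^*(s)-5d/4)-o(1).$$

Let $q_j(s)=\mathbb P_{\pi_j}(D\le3d/2\mid s)$. Then $W_j(s)\le u(V^*(s)-3d/2)+q_j(s)u(x_+)$. As $u$ is strictly increasing and $I$ is compact, there is $c_1>0$ such that

$$\frac1n\sum_{j<n}q_j(s)\ge c_1\qquad\text{for all }s\text{ and all large }n.\tag{9}$$

*Step 2: gaps close to $d$ are eliminated.* Let $0<\varepsilon\le d/8$ and

$$c_2=\min_{v\in I}\frac{u(v-7d/8)-u(v-d)}{u(x_+)}>0.$$

Suppose that $\Delta(s,a)\le\varepsilon$. On the event $D'\le3d/2$ we have $G\ge V^*(s)-7d/8$. Together with (8), this gives

$$U_j(s,a)\ge u(V^*(s)-d-2\varepsilon)\,\big(1+c_2\,q_j(f(s,a))-o(1)\big).$$

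Put $c_3=c_1\log(1+c_2)$, which does not depend on $\varepsilon$. Using $\log(1+c_2q)\ge q\log(1+c_2)$ for $q\in[0,1]$, then (9) and (5), we obtain

$$\frac1n\sum_{j<n}\log W_j(s)\ge\log u(V^*(s)-d-2\varepsilon)+c_3-o(1).$$

Now fix $\varepsilon$ so small that $\log u(v-d+\varepsilon)-\log u(v-d-2\varepsilon)\le c_3/2$ for all $v\in I$. Every action $b$ with $\Delta(s,b)>d-\varepsilon$ has $U_j(s,b)\le u(V^*(s)-d+\varepsilon)$. By (4),

$$\pi_n(b|s)\le\pi_0(b|s)\,e^{-n(c_3/2-o(1))}.$$

The total mass of these actions tends to zero uniformly in $s$, which contradicts the definition of $d$. ∎

## 6 Demonstration of Failure Above One Half

Fix $\gamma>1/2$. We construct a deterministic MDP in which the policy's own randomness sustains itself.

Two actions can have equal weight only if their ranges of returns overlap. Mixing them therefore at most doubles the width of the range, while each step of discounting shrinks it by $\gamma$. A binary tree achieves nearly this doubling at every level. The proof has four steps.

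1. We build the tree, together with a family of policies whose probabilities have widely separated sizes.
2. For each state, Lemma 6.2 finds a threshold on the return that favors the action with the smaller mean.
3. Lemma 6.3 balances thresholds against means and shows that the balance can be made stable.
4. Theorem 6.4 joins the state-dependent weights into one transformation.

### 6.1 The environment

Since $2\gamma>1$, for all large $k$ the numbers $N=2^k$ and $\rho=\gamma^{k+2}$ satisfy

$$\rho\le\tfrac12,\qquad\rho N\ge2 .\tag{10}$$

This is the only place where $\gamma>1/2$ is used. Fix such a $k$. Choose $K\ge k+2$ so that $\eta=\gamma^K$ satisfies $\eta(2N+1)\le1/8$.

Take a complete binary tree of depth $k$ with leaves $l_0,\dots,l_{N-1}$ from left to right. For $1\le i<N$, let $v_i$ be the inner node whose left subtree ends with $l_{i-1}$ and whose right subtree begins with $l_i$. Add a *gate* $g$. These $2N$ *decision states* have the following actions.

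| State | Action 0 | Action 1 |
|---|---|---|
| inner node at depth $j$ | to left child, reward $0$ | to right child, reward $\gamma^{-j}2^{k-j-1}$ |
| leaf | to gate, reward $0$ | to corridor, reward $\frac32\gamma^{-k}$ |
| gate | to absorbing state, reward $\frac18\gamma^{-k-1}$ | to root, reward $0$ |

The corridor is a path of $K-k-1$ states leading back to the root. Its states and the absorbing state have a single action with reward $0$. Rewards will be made positive at the end.

Let $J$ be the index of the first leaf reached. The return from the root is $X=J+Y$, where

$$Y=\begin{cases}\frac32+\eta X'&\text{if the leaf plays }1,\\[2pt] \frac18&\text{if the leaf and the gate play }0,\\[2pt] \rho X'&\text{if the leaf plays }0\text{ and the gate plays }1,\end{cases}$$

and $X'$ is an independent copy of $X$. By (10), $0\le X\le2N+1$, and so $\eta X'\le1/8$. We call the decisions made before the next return to the root the *first pass*.

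For a trajectory starting at a decision state $s$, put $Z_s=J+Y$ if $s$ is an inner node, and $Z_s=Y$ otherwise. In each case $Z_s$ is a fixed increasing affine function of the return from $s$.

Assign the *heights*

$$h(v_i)=i,\qquad h(l_i)=i+\tfrac32,\qquad h(g)=N+1 .$$

They are distinct multiples of $1/2$, so the numbers $9^{h(s)}$ are distinct powers of $3$. Consider the policies

$$p_s=\varepsilon^{9^{h(s)}}e^{z_s},\qquad z\in[-1,1]^{2N}.$$

All asymptotics below are for $\varepsilon\to0$. Since $2\sum_{i<j}3^i<3^j$, we have the following separation property.

> **(S)** If $M$ is a monomial in the probabilities of states lower than $s$, of degree at most two in each, then $p_s=o(M)$.

For a tree state $s$, let $P_s$ be $p_s$ times the product of $p_t$ over those ancestors $t$ at which the path to $s$ turns right. All these ancestors are lower than $s$. A first pass from the root reaches $s$ and plays $1$ there with probability $(1+o(1))P_s$.

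### 6.2 A stable trap

For a tree state $s$, let $\psi_s$ be a smooth nondecreasing function that equals $0$ up to $h(s)-\frac14$ and equals $1$ from $h(s)-\frac18$ onward.

**Lemma 6.1.** *For every tree state $s$, $\;\mathbb E\psi_s(X)\sim P_s$.*

*Proof.* If the first pass plays $1$ at $s$, then $X\ge h(s)$ and $\psi_s(X)=1$. By (S), it plays $1$ at a higher state with probability $o(P_s)$.

In the remaining cases, either it never plays $1$ and $X=1/8$, or it plays $1$ for the last time at a tree state $t$ lower than $s$. In the latter case $X\le h(t)+\frac18\le h(s)-\frac38$. Either way $\psi_s(X)=0$. ∎

Define thresholds $\phi_s$ and monomials $M_s$ by

$$\begin{aligned}
\phi_{v_i}(x)&=\psi_{v_i}\Big(\frac{x-i-1/2}{\eta}\Big),& M_{v_i}&=p_{v_i}P_{l_{i-1}},\\
\phi_{l_i}(x)&=\psi_{l_i}\Big(\frac{x/\rho-N-1/2}{\eta}\Big),& M_{l_i}&=p_gP_{l_{N-1}}P_{l_i},\\
\phi_g(x)&=\psi_{l_{N-1}}(x/\rho),& M_g&=P_{l_{N-1}}.
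\end{aligned}$$

Let $F^a_s=\mathbb E[\phi_s(Z_s)\mid s,a]$.

**Lemma 6.2.** *For tree states, $F^0_s-F_s^1\sim M_s$. For the gate, $F^1_g-F^0_g\sim M_g$.*

*Proof.* **Inner node $v_i$.** The threshold vanishes unless $J+Y>i+\frac12$.

After action $0$ we have $J\le i-1$. The gate plays $1$ in the first pass with probability at most $p_g=o(M_{v_i})$. Outside that event, $J+Y>i+\frac12$ requires reaching $l_{i-1}$ and playing $1$ there. The probability of this is asymptotic to $P_{l_{i-1}}p_{v_i}/P_{v_i}$, and the threshold then equals $\psi_{v_i}(X')$. Lemma 6.1 gives $F^0_{v_i}\sim M_{v_i}$.

After action $1$ we have $J+Y=i+\frac18$, unless the first pass plays $1$ again. It can do so only at a state of height at least $i+1$. By (S), $F^1_{v_i}=o(M_{v_i})$.

**Leaf $l_i$.** By (10), the threshold vanishes on $[0,2]$. Action $1$ gives $Y\le13/8$, so $F^1_{l_i}=0$. After action $0$, only action $1$ at the gate contributes:

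$$F^0_{l_i}=p_g\,\mathbb E\,\psi_{l_i}\Big(\frac{X-N-1/2}\eta\Big).$$

Outside an event of probability at most $p_g$, the inequality $X>N+\frac12$ requires playing $1$ at $l_{N-1}$, and then $X=N+\frac12+\eta X'$. By Lemma 6.1, the expectation is $(1+o(1))P_{l_{N-1}}P_{l_i}+O(p_g)$. The last term is negligible by (S).

**Gate.** The threshold again vanishes on $[0,2]$, so $F^0_g=0$. Lemma 6.1 gives $F_g^1\sim P_{l_{N-1}}$. ∎

The mean differences $\mathbb E[Z_s\mid s,1]-\mathbb E[Z_s\mid s,0]$ have the opposite signs. Their limits $d_s$ are

- $2^{k-j-1}>0$ at an inner node of depth $j$,
- $(11+\eta)/8>0$ at a leaf,
- $(\rho-1)/8<0$ at the gate.

Write $M_s=\varepsilon^{\nu_s}e^{\lambda_s(z)}$, with $\nu_s$ an integer and $\lambda_s$ linear. Let $b_i$ be the sum of the $z_t$ over the factors $p_t$ of $P_{l_i}$. Then

$$\lambda_{l_i}=b_i+b_{N-1}+z_g,\qquad\lambda_{v_i}=z_{v_i}+b_{i-1},\qquad\lambda_g=b_{N-1}.\tag{11}$$

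Define

$$w_s(x)=\frac{x}{|d_s|}+\varepsilon^{-\nu_s}\phi_s(x),\qquad H_s=\mathbb E[w_s(Z_s)\mid s,1]-\mathbb E[w_s(Z_s)\mid s,0].$$

Each $w_s$ is smooth, has positive derivative, and does not depend on $z$. Call a matrix *stable* if all its eigenvalues have negative real part.

**Lemma 6.3.** *There is a positive diagonal matrix $\Sigma$ with the following property. For all small $\varepsilon$, the map $H$ has a zero $z^\varepsilon$ at which $\Sigma\,\nabla_\xi H$ is stable, and $z^\varepsilon\to0$.*

*Proof.* By Lemmas 6.2, A.1 and A.2, $H$ extends smoothly to $\varepsilon=0$, where

$$H_s=1-e^{\lambda_s(z)}\quad\text{for tree states},\qquad H_g=e^{\lambda_g(z)}-1 .$$

This limit vanishes at $z=0$. Write its Jacobian there in blocks $A_{11},A_{12},A_{21},A_{22}$, with the leaves first.

By (11), $A_{11}=-(\mathrm{Id}+\mathbf 1e_{N-1}^{\top})$, whose eigenvalues are $-1$ and $-2$. The Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$ is obtained by eliminating the leaf variables through the equations $\lambda_{l_i}=0$. These give $b_i=-z_g/2$ for all $i$. The complement is therefore the map

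$$\big((z_{v_i})_i,\;z_g\big)\;\mapsto\;\big((-z_{v_i}+z_g/2)_i,\;-z_g/2\big),$$

whose eigenvalues are $-1$ and $-1/2$.

Lemma A.3 now provides $\Sigma$ such that $\Sigma\,\nabla_zH$ is stable at $(\varepsilon,z)=(0,0)$. In particular $\nabla_zH$ is invertible there, and the implicit function theorem gives $z^\varepsilon$. Finally, $\partial z_s/\partial\xi_s=1-p_s\to1$, and stability is an open condition. ∎

Let $V^{\min}$ be the value function of a worst policy.

**Theorem 6.4.** *Let $\gamma\in(1/2,1)$ and $\delta>0$. There are a smooth transformation $u$ and a finite deterministic MDP, with initial state $s_0$ and at most two actions per state, such that $B_u$ has a positive, locally exponentially stable fixed point $\bar\pi$ with*

$$V^{\bar\pi}(s_0)-V^{\min}(s_0)<\delta\,\big(V^*(s_0)-V^{\min}(s_0)\big).$$

*Proof.* Take $N>1/\delta$ and let $s_0$ be the root. Then $V^{\min}(s_0)=0$ and $V^*(s_0)\ge N$. Let $\bar\pi$ be the policy given by $z^\varepsilon$. Its value at the root tends to $1/8$, so we can fix $\varepsilon$ for which both the inequality and Lemma 6.3 hold.

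Suppose first that each decision state uses its own weight

$$u_s(Z_s)=1+\tau\,\Sigma_{ss}\,w_s(Z_s),\qquad\tau>0.$$

These weights are positive, since $Z_s\ge0$. Because $H=0$ at $\bar\pi$, this policy is a fixed point of (6). The Jacobian there is

$$\mathrm{Id}+\tau\big(\Sigma\,\nabla_\xi H+O(\tau)\big).$$

Its spectral radius is below one for small $\tau$. Fix such a $\tau$.

To pass to a single transformation, replace the reward by $R(s,a)+\Phi(s)-\gamma\Phi(f(s,a))$ for a potential $\Phi$, as in Ng, Harada and Russell (1999). This adds $\Phi(s)$ to every return from $s$ and preserves the required inequality. Choose $\Phi$ so that the returns from different decision states lie in disjoint compact intervals $I_s$. Then add a large constant to $\Phi$, which makes all rewards positive.

On $I_s$, define $u$ as $c_su_s(Z_s)$, regarded as a function of the shifted return. The constants $c_s>0$ cancel in (6). Going from left to right, choose them so that each piece lies strictly above the previous one. The pieces are smooth and positive, with positive derivative, so they extend to a smooth transformation. ∎

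The basin of $\bar\pi$ is open, so it contains a policy with rational probabilities. After duplicating actions in the corresponding proportions, RWR falls into the trap from the uniform policy.

**Corollary 6.5.** *There is a single smooth transformation for which the conclusion of Theorem 6.4 holds for all $\gamma\in(1/2,1)$ and all $\delta>0$. With this transformation, RWR is globally convergent on all deterministic MDPs if and only if $\gamma\le1/2$.*

*Proof.* By Lemma A.1, $B_u$ and its Jacobian are jointly continuous in the policy and $\gamma$. Each example of Theorem 6.4 therefore remains valid for all nearby discount factors. Hence countably many examples cover all pairs $(\gamma,\delta)$ with $1/\delta\in\mathbb N$, and we may assume that the $j$-th uses its transformation only on a compact interval.

Adding $(1-\gamma)t_j$ to the rewards of the $j$-th example translates its returns by $t_j$. Choose the $t_j$ so that the translated intervals are disjoint and tend to infinity. Then rescale and join the pieces as in the preceding proof. The case $\gamma\le1/2$ is Theorem 5.7. ∎

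## 7 Related Work

RWR grew out of the expectation-maximization view of Dayan and Hinton (1997). Peters and Schaal (2007) introduced it with transformed immediate rewards, Wierstra et al. (2008) treated episodic problems, and Peng et al. (2019) developed advantage-weighted regression from it.

The closest work is that of Štrupl et al. (2022), whose convergence theorem and bandit example prompted our question. Brun and Sun (2026) give iteration bounds for the same untransformed update. Russo (2026) analyzes one update with a proxy reward, such as a thresholded terminal return. A proxy for a terminal reward defines another MDP, so the untransformed theory applies to that MDP. Theorem 5.3 shows that no such reduction exists for discounted returns measured from the current state. Ghosh, Machado and Le Roux (2020) study the improvement obtained by reweighting whole trajectories. Štrupl et al. (2025) examine the role of determinism for the related upside-down recursion.

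It is classical that exponential utility and discounting together produce time-inconsistent preferences (Jaquette 1976; Chung and Sobel 1987). Marthe, Garivier and Vernade (2023) determine which return functionals dynamic programming can optimize in the undiscounted case. These works concern optimizing a utility, whereas we study the dynamics of (3) and evaluate them by expected return.

Several of our tools are borrowed.

- Inequality (5) is the usual multiplicative-weights bound, applied state by state as in Even-Dar, Kakade and Mansour (2009) and Agarwal et al. (2021).
- Lemma 5.1 is a variant of classical rigidity facts about quasi-arithmetic means (Hardy, Littlewood and Pólya 1934).
- The rotation in Theorem 5.3 is modeled on cycling in replicator dynamics (Hofbauer and Sigmund 1998).
- Theorem 5.7 refines the idea that such dynamics eliminate iteratively dominated strategies (Samuelson and Zhang 1992).
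- Stabilizing a matrix by rescaling its rows goes back to Fisher and Fuller (1958).

## 8 Conclusion and Future Work

Transforming the return can do more than shift the limit of RWR. With random transitions, every non-affine transformation can destroy convergence. With deterministic transitions, exponential and power weights are safe at every discount factor, and all transformations are safe exactly when $\gamma\le1/2$.

These results concern exact updates without function approximation. The trap of Section 6 also uses a tailored transformation and very small probabilities. We do not know whether a familiar saturating weight, such as the logistic function, has a stable trap in some deterministic MDP. More generally, the safe transformations for a given $\gamma>1/2$ remain to be characterized.

## A Lemmas

**Lemma A.1** (smooth dependence on probabilities). *Consider a finite MDP with real rewards, and let $\phi:\mathbb R\to\mathbb R$ be Lipschitz. Then $\mathbb E_\pi[\phi(G)\mid s,a]$ is a $C^\infty$ function of the action and transition probabilities, up to the boundary of their simplices. This function and its derivatives are jointly continuous in those probabilities and $\gamma\in(0,1)$.*

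The lemma applies to transformations, because only their values on a compact interval matter.

*Proof.* Let $G_t$ be the discounted sum of the first $t$ rewards. Then

$$\mathbb E\phi(G)=\phi(0)+\sum_{t\ge0}\mathbb E\big[\phi(G_{t+1})-\phi(G_t)\big].$$

The $t$-th term is a polynomial in the probabilities, with coefficients continuous in $\gamma$. It is the expectation of a variable of size $O(\gamma^t)$ that depends on at most $2t+1$ successive random draws.

By the product rule, each differentiation replaces the law of one draw by a signed measure of bounded total variation. Derivatives of order $j$ are therefore $O((2t+1)^j\gamma^t)$. Every differentiated series thus converges uniformly in the probabilities and locally uniformly in $\gamma$. ∎

**Lemma A.2** (division by a power). *Let $F$ be smooth on $[0,\varepsilon_0]\times\Omega$, where $\Omega$ is a compact box, and let $\nu\ge1$ be an integer. If $\varepsilon^{-\nu}F(\varepsilon,z)$ has a finite limit as $\varepsilon\to0$ for each $z$, then it extends smoothly to $\varepsilon=0$.*

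*Proof.* The hypothesis forces $\partial_\varepsilon^jF(0,z)=0$ for $j<\nu$. Taylor's formula gives

$$\varepsilon^{-\nu}F(\varepsilon,z)=\frac1{(\nu-1)!}\int_0^1(1-t)^{\nu-1}\,(\partial_\varepsilon^\nu F)(t\varepsilon,z)\,dt,$$

and the right side is smooth. ∎

**Lemma A.3** (two time scales). *If $A_{11}$ and $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$ are stable, then so is*

$$A_\sigma=\begin{pmatrix}A_{11}&A_{12}\\\sigma A_{21}&\sigma A_{22}\end{pmatrix}$$

*for all small $\sigma>0$.*

*Proof.* Let the diagonal blocks have sizes $n_1$ and $n_2$. As $\sigma\to0$, $n_1$ eigenvalues of $A_\sigma$ converge to those of $A_{11}$. Moreover,

$$\sigma^{-n_2}\det(A_\sigma-\sigma\mu\,\mathrm{Id})\to\det(A_{11})\det(S-\mu\,\mathrm{Id})$$

locally uniformly in $\mu\in\mathbb C$. By Hurwitz's theorem, the other $n_2$ eigenvalues have the form $\sigma(\mu+o(1))$, where $\mu$ runs through the eigenvalues of $S$. ∎
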